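\documentclass[leqno,12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Hom}{\mathrm{Hom}}

\title{A continuous formula which places distinct poles for all controllable pairs needs a compensator of superlinear order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is known that the poles of a controllable pair $A\in\F^{N\times N}$, $B\in\F^{N\times M}$, where $\F=\R$ or $\C$, can be placed by a dynamic compensator of order $N^2$ which depends continuously on the pair. We show that $N^2$ cannot be replaced by any linear function of $N$. More precisely, let $c>0$, let $N$ be large enough and let $M\geq N$. If a compensator of order at most $cN$ is chosen continuously on the set of all controllable pairs, then for some pair the closed loop has a multiple eigenvalue. Nor can such a compensator assign a fixed polynomial whose roots have multiplicities bounded independently of $N$. Consequently, there is no linear bound for dynamic pole assignment that is valid over all commutative rings, or even over all real polynomial rings. The proof relies on the Segal conjecture (Carlsson's theorem), and it gives no explicit rate of growth.
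\end{abstract}

\section{Introduction}
Let $\F$ be $\R$ or $\C$, let $A\in\F^{N\times N}$ and $B\in\F^{N\times M}$, and suppose that the system
\begin{equation}\label{e1}\dot x(t)=Ax(t)+Bu(t),\quad t>0,\end{equation}
is controllable. Take $0<\gamma_1<\dots<\gamma_N$ such that the matrices $R_k:=(A+\gamma_kI)^{-1}B$ are defined. Munteanu \cite{Mu} proved that $C:=\sum_kR_kR_k^*$ is invertible, and that the gain
\begin{equation}\label{e2}K=-\sum_{k=1}^NR_k^*C^{-1}\end{equation}
moves the spectrum of $A+BK$ into the half-plane $\mathrm{Re}\,s\leq-\gamma_1$. One expression serves all controllable pairs, without any distinction of cases. With $\gamma_k=\|A\|+k$, say, it is a continuous function of $(A,B)$.

For $M=1$ the gain \eqref{e2} does more. The vectors $R_k$ are then eigenvectors of $A+BK$, so the poles are exactly $-\gamma_1,\dots,-\gamma_N$. For $M>1$ this property is lost. We ask what it costs to recover it while keeping a single continuous formula.

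A static gain cannot do it: pole placement fails already for real families with two parameters, see \cite{BSSV,HS}. (For recent positive results, with constant Hermite indices or one parameter, see \cite{SW}.) The classical remedy \cite{EK,So,BK} is a dynamic compensator of order $q$,
$$u=K_{11}x+K_{12}z,\qquad \dot z=K_{21}x+K_{22}z,\qquad z(t)\in\F^q,$$
which leads to the closed-loop matrix
\begin{equation}\label{e3}\mathcal{A}=\begin{pmatrix}A+BK_{11}&BK_{12}\\K_{21}&K_{22}\end{pmatrix}.\end{equation}
The order $q=N^2$ is sufficient for any number of inputs and of parameters, and indeed for reachable systems over any commutative ring, see \cite{So,BK}. Such a controller is much larger than the plant. This leaves the question whether an order proportional to $N$ is always enough. We know of no earlier lower bound which grows faster than $N$.

We answer this question in the negative, both for continuous formulas (Theorem \ref{t}, where $M\geq N$) and for systems over rings (Corollary \ref{c}). In the continuous case the obstruction remains even if the poles may move with the plant, as long as they stay distinct.

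\section{Theory and the main result}
We write $P^*$ for the conjugate transpose of $P$, and $I$, $O$ for the identity and zero matrices. By $\Sigma_{N,M}$ we denote the set of pairs $(A,B)\in\F^{N\times N}\times\F^{N\times M}$ whose Kalman matrix $\mathcal{K}=[B\,|\,AB\,|\dots|\,A^{N-1}B]$ has rank $N$. Eigenvalues are taken in $\C$ and counted with algebraic multiplicity.

\begin{definition}
A continuous design of order $q$ on $\Sigma_{N,M}$ is a continuous map $(K_{ij})_{i,j=1,2}:\Sigma_{N,M}\to\F^{(M+q)\times(N+q)}$. Its closed loop $\mathcal{A}(A,B)$ is given by \eqref{e3}.
\end{definition}

For comparison, let us first see how a quadratic bound follows from \cite{Mu}. Fix $0<\gamma_1<\dots<\gamma_{N^2}$. After a preliminary feedback \eqref{e2} with the shifts $\|A\|+\gamma_{N^2}+k$, we may assume that $R_1,\dots,R_{N^2}$ are defined. Divide the indices into $N$ groups of $N$ elements, and let $C_i$ be the sum of the $R_kR_k^*$ over the $i$-th group. For $k$ in this group put
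$$u_k=-R_k^*C_i^{-1}e_i,\qquad x_k=-R_ku_k,$$
where $e_i$ is the $i$-th unit vector. Then $Ax_k+Bu_k=-\gamma_kx_k$, and the $x_k$ of the $i$-th group add up to $e_i$. Let $z_k$ be the columns of a constant $(N^2-N)\times N^2$ matrix whose kernel is spanned by the indicator vectors of the groups. The vectors $(x_k,z_k)$ then form a basis of $\F^{N^2}$. The gain which sends $(x_k,z_k)$ to $(u_k,-\gamma_kz_k)$ is a continuous design of order $N^2-N$ with the poles $-\gamma_1,\dots,-\gamma_{N^2}$.

Our main result is the following.

\begin{theorem}\label{t}
For every $c>0$ and every integer $\mu\geq1$ there is $N_0=N_0(c,\mu)$ with the following property. Let $M\geq N\geq N_0$, and suppose that a continuous design of order $q$ on $\Sigma_{N,M}$ satisfies one of the conditions
\begin{itemize}
\item[(a)] for each pair, all the eigenvalues of $\mathcal{A}(A,B)$ are simple;
\item[(b)] the characteristic polynomial of $\mathcal{A}(A,B)$ does not depend on the pair, and its roots have multiplicity at most $\mu$.
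\end{itemize}
Then $q>cN$.
\end{theorem}

Recall that a pair over a commutative ring $R$ is reachable if the columns of its Kalman matrix generate $R^N$.

\begin{corollary}\label{c}
Let $c>0$ and $N\geq N_0(c,1)$. Let $R$ be the ring of polynomials in $N^3+2N^2$ variables over $\Z$, $\R$ or $\C$. There is a reachable pair over $R$, with $N$ states and $2N$ inputs, for which no compensator over $R$ of order $q\leq cN$ assigns the polynomial $(s+1)(s+2)\cdots(s+N+q)$.
\end{corollary}

\begin{proof}
Let the variables be the entries of matrices $A$, $B$ and $Y$, of sizes $N\times N$, $N\times N$ and $N^2\times N$. The pair $(A,[B\,|\,I-\mathcal{K}Y])$ is reachable, because $I=\mathcal{K}Y+(I-\mathcal{K}Y)$. Suppose that a compensator as in the statement exists. For $(A,B)\in\Sigma_{N,N}$ substitute $Y=\mathcal{K}^*(\mathcal{K}\mathcal{K}^*)^{-1}$. The last $N$ inputs then have no effect, and by discarding them we get a continuous design which contradicts Theorem \ref{t}.
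\end{proof}

The proof of Theorem \ref{t} has two ingredients, both involving a finite group. Fix an odd prime $p$ and put $\omega=e^{2\pi i/p}$. Let $G$ be the Heisenberg group of upper unitriangular $3\times3$ matrices $g=(g_{ij})$ over $\Z/p$. Its center is $G_0=\{g_{12}=g_{23}=0\}$, and $Q:=G/G_0\cong(\Z/p)^2$. The formula
$$(g\phi)(j)=\omega^{g_{13}+jg_{23}}\phi(j+g_{12}),\qquad\phi:\Z/p\to\C,$$
defines a unitary representation $\rho$ of dimension $p$, in which $g\in G_0$ acts as the scalar $\omega^{g_{13}}$. We write $r\rho$ for the sum of $r$ copies of $\rho$. For a representation $V$, we write $S(V)$ for its unit sphere and $S^V$ for its one-point compactification. A $G$-map is a continuous equivariant map. Put
$$\X=S^{2p^2-1}\times S^{2p^2-1},\qquad g(\xi_1,\xi_2)=(\omega^{g_{12}}\xi_1,\omega^{g_{23}}\xi_2).$$
The stabilizer of each point of $\X$ is $G_0$. Hence $Q$ acts freely on $\X$, and $G$ acts freely on $\X\times S(r\rho)$.

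The first ingredient, Lemma \ref{l1} below, provides a space $E=r\rho$, an integer $d$ and continuous maps $\Phi_0,\dots,\Phi_{d-1}:\X\to\Hom(E,E)$ such that, for all $\xi\in\X$ and $g\in G$,
\begin{equation}\label{e4}
\Phi_i(g\xi)=g\Phi_i(\xi)g^{-1},\qquad \mathrm{rank}_{\C(s)}\sum_{i=0}^{d-1}\Phi_i(\xi)s^i=1.
\end{equation}
Put $Z=E^d$. For $n\geq\dim Z$ let $\St_n(Z)$ be the Stiefel manifold of complex linear isometries $H:Z\to\C^n$, with the action $g\cdot H=Hg^{-1}$. The second ingredient, Lemma \ref{l2} below, provides a number $n_0$, independent of $n$ and $w$, such that
\begin{equation}\label{e5}
\text{a $G$-map }\ \X\times\St_n(Z)\to S(w\rho)\ \text{ can exist only if }\ w>n-n_0.
\end{equation}
The numbers $r$, $d$ and $n_0$ depend only on $p$. The point of \eqref{e5} is that the target sphere must have dimension about $2pn$ or more. From a design of order $q$ we shall construct such a map into a sphere of dimension about $2(\mu+1)(N+q)$, whatever the value of $p$.

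\medskip
\begin{proof}[Proof of Theorem \ref{t}]
Choose an odd prime $p>2(\mu+1)(c+1)$. Put $L=N+q$ and $n=\lfloor N/2\rfloor$, and assume that $n\geq\dim Z$.

\emph{Step 1: a continuous closed-loop basis.} Let $\mathcal{S}$ be the set of pairs in $\Sigma_{N,N}$ for which $B$ is Hermitian and positive semi-definite. We embed $\mathcal{S}$ in $\Sigma_{N,M}$ by appending zero columns to $B$. The set $\mathcal{S}$ is star-shaped with respect to $(O,I)$, because $(1-t)B+tI$ is invertible for $0<t\leq1$. Hence all finite coverings of $\mathcal{S}$, and all vector bundles over $\mathcal{S}$, are trivial.

In case (a) the eigenvalues of $\mathcal{A}$ form a covering of $\mathcal{S}$, so they can be numbered continuously. In case (b) they are constant. In both cases the Riesz projections are continuous, so the generalized eigenspaces form vector bundles of rank at most $\mu$. Trivializing them, we obtain continuous maps $T:\mathcal{S}\to GL_L(\C)$ and $J:\mathcal{S}\to\mathcal{J}$ with $\mathcal{A}T=TJ$. Here $\mathcal{J}$ is a fixed space of block diagonal matrices, and $\dim_\C\mathcal{J}\leq\mu L$. Let $X$ consist of the first $N$ rows of $T$. By \eqref{e3}, for a suitable matrix $U$,
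\begin{equation}\label{e6}AX+BU=XJ,\qquad\mathrm{rank}\,X=N.\end{equation}

\emph{Step 2: the test plants.} On $Z=E^d$ define
$$\Delta(y_0,\dots,y_{d-1})=(y_1,\dots,y_{d-1},0),\qquad\Pi(y_0,\dots,y_{d-1})=(y_0,\dots,y_{d-2},0).$$
Fix an $\F$-linear orthogonal decomposition $\F^N=\C^n\oplus(\C^n)^\perp$, where for $\F=\R$ we regard $\C^n$ as $\R^{2n}$. Let $\pi:\C^N\to\C^n$ be the complex linear map which agrees on $\F^N$ with the projection onto the first summand. For $H\in\St_n(Z)$ put
$$A_H=H\Delta H^*\oplus O,\qquad B_H=(I-H\Pi H^*)\oplus I.$$
This plant consists of chains of $d$ integrators on the range of $H$, and is fully actuated on the orthogonal complement. Since $B_H$ is an orthogonal projection, $(A_H,B_H)\in\mathcal{S}$. Since $\Delta$ and $\Pi$ commute with $G$, the isometries $H$ and $Hg^{-1}$ define the same plant. Therefore the values $X_H$, $J_H$ of $X$, $J$ at this plant are $G$-invariant functions of $H$.

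The identities $H^*\pi A_H=\Delta H^*\pi$ and $\Pi H^*\pi B_H=O$ hold on $\F^N$, hence on $\C^N$. Let $Y_i(H):\C^L\to E$, $0\leq i<d$, be the components of the surjective map $H^*\pi X_H:\C^L\to Z$. Applying $\Pi H^*\pi$ to \eqref{e6}, we find $Y_{i+1}=Y_iJ_H$ for $i\leq d-2$. Thus
\begin{equation}\label{e7}Y_i(H)=Y_0(H)J_H^i,\qquad Y_i(Hg^{-1})=gY_i(H).\end{equation}

\emph{Step 3: compression to a space of small dimension.} Define
$$f:\X\times\St_n(Z)\to\X\times\mathcal{J}\times\Hom(\C^L,E),\qquad f(\xi,H)=\Big(\xi,\ J_H,\ \sum_{i=0}^{d-1}\Phi_i(\xi)Y_i(H)\Big).$$
By \eqref{e4} and \eqref{e7} this is a $G$-map, where $G$ acts trivially on $\mathcal{J}$ and on $\C^L$. Its third component never vanishes, because it is the composition of the surjection $H^*\pi X_H$ with the nonzero map $[\Phi_0(\xi)\,|\dots|\,\Phi_{d-1}(\xi)]$. It follows that $G$ acts freely on the image $\Omega$ of $f$, which is compact.

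Consider the fiber of the projection $\Omega\to\X\times\mathcal{J}$ over a point $(\xi,J)$. By \eqref{e4}, and since $\C[s]$ is a principal ideal domain, we can write $\sum_i\Phi_i(\xi)s^i=\varphi(s)\psi(s)$ with a polynomial column $\varphi=\sum_j\varphi_js^j$ and a polynomial row $\psi=\sum_k\psi_ks^k$. (No continuity in $\xi$ is needed here.) By \eqref{e7}, the third component of a point of the fiber has the form
$$\sum_i\Phi_i(\xi)Y_0J^i=\sum_j\varphi_j\,\eta\,J^j,\qquad\text{where }\ \eta=\sum_k\psi_kY_0J^k\in\C^{1\times L}.$$
So the fiber lies in a linear space of complex dimension at most $L$. For a continuous map between compact metric spaces, the covering dimension of the source is at most that of the target plus the largest dimension of a fiber \cite[Theorem VI 7]{HW}. Hence
\begin{equation}\label{e8}\dim\Omega\leq4p^2-2+2(\mu+1)L.\end{equation}

\emph{Step 4: a map to a sphere.} Put $w=2p+\lceil(\mu+1)L/p\rceil$. By \eqref{e8}, $\dim\Omega\leq2pw-1=\dim S(w\rho)$. As the action is free, $\Omega$ is covered by the translates of finitely many closed sets $\Omega_1,\dots,\Omega_m$ such that $g\Omega_j\cap\Omega_j=\emptyset$ for $g\neq1$.

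Suppose that a $G$-map into $S(w\rho)$ has been defined on $G\Omega_1\cup\dots\cup G\Omega_{j-1}$. On a compact metric space of dimension at most $k$, every continuous map from a closed subset into $S^k$ extends to the whole space \cite[Theorem VI 4]{HW}. So our map extends over $\Omega_j$, and then by equivariance over $G\Omega_j$. After $m$ steps we have a $G$-map $\Omega\to S(w\rho)$. Composing it with $f$ and using \eqref{e5}, we get $w>n-n_0$. Therefore
$$N+q=L\geq\frac{p}{\mu+1}\big(\lfloor N/2\rfloor-n_0-2p\big).$$
By the choice of $p$, the right-hand side exceeds $(c+1)N$ for all large $N$.
\end{proof}

It remains to establish \eqref{e4} and \eqref{e5}.

\begin{lemma}\label{l1}
There exist $r$, $d$ and continuous maps $\Phi_0,\dots,\Phi_{d-1}:\X\to\Hom(r\rho,r\rho)$ which satisfy \eqref{e4}.
\end{lemma}

\begin{proof}
Let $\mathcal{R}(r,d)$ be the set of polynomials $\Phi(s)$ of degree less than $d$, with coefficients in $\Hom(r\rho,r\rho)$, whose rank over $\C(s)$ is exactly one. Conjugation defines an action of $Q$ on $\mathcal{R}(r,d)$, because $G_0$ acts by scalars. Extension by zero gives a $Q$-map
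$$\iota:\mathcal{R}(r,d)\to\mathcal{R}(r+1,rpd).$$

We claim that $\iota$ is null-homotopic when the action is ignored. Put
$$\kappa(s)=(1,s^d,s^{2d},\dots,s^{(rp-1)d})^\top.$$
For $\Phi\in\mathcal{R}(r,d)$ the column $\Phi\kappa$ has degree less than $rpd$. It is nonzero, because different columns of $\Phi$ contribute to disjoint ranges of powers of $s$. Let $e$ be a unit vector in the added copy of $\rho$. For $0\leq t\leq1$ consider, one after the other, the homotopies
$$\Phi\big((1-t)I+t\kappa e^*\big)\qquad\text{and}\qquad\big((1-t)\Phi\kappa+te\big)e^*.$$
All these matrices have rank at most one. The first equals $(1-t)\Phi$ on $r\rho$ and sends $e$ to $t\Phi\kappa$, so it is nonzero. The second is nonzero because $\Phi\kappa$ and $e$ lie in complementary summands. Together they deform $\iota$ into the constant $ee^*$, as claimed.

Give $\X$ the structure of a finite cell complex whose cells are permuted freely by $Q$. On the vertices there is a $Q$-map into $\mathcal{R}(1,1)$. Suppose that we have a $Q$-map from the $j$-skeleton into some $\mathcal{R}(r,d)$. By the claim, its composition with $\iota$ extends over one $(j+1)$-cell from each orbit, and then equivariantly over the $(j+1)$-skeleton. After $\dim\X$ steps we obtain the required map.
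\end{proof}

The second lemma is a theorem of Borsuk--Ulam type. The idea of deriving such theorems from the Segal conjecture is due to Bartsch \cite{Ba}. The use of a group whose center forces representations to have large dimension is modelled on the theory of essential dimension \cite{KM}.

Let us state what we need from equivariant stable homotopy theory; see \cite{May} for background. Let $W$ be a finite pointed $G$-CW complex, and let $\mathbb{M}=S^1\cup_pe^2$ be the mod $p$ Moore space, with the trivial action. The $G$-spectrum $\Sigma^{-1}\Sigma^\infty(\mathbb{M}\wedge W)$ represents a cohomology theory $h^*$ on $G$-CW complexes. For a finite complex $\mathcal{Y}$,
\begin{equation}\label{e9}
h^0(\mathcal{Y})=\varinjlim_V\ [\,S^V\wedge S^1\wedge\mathcal{Y}_+,\ S^V\wedge\mathbb{M}\wedge W\,]^G.
\end{equation}
Here $V$ runs over the finite-dimensional representations of $G$, the subscript $+$ adds a disjoint base point, and the brackets denote pointed $G$-homotopy classes. For finite $\mathcal{Y}$ the groups $h^j(\mathcal{Y})$ are finitely generated and annihilated by $p^2$, hence finite.

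Let $EG$ be a contractible free $G$-CW complex. Since $G$ is a $p$-group, Carlsson's theorem \cite{Ca} (see also \cite[Chapter XX]{May}) says that the map from the equivariant sphere spectrum $\mathbb{S}$ to the function spectrum $F(EG_+,\mathbb{S})$ is an equivalence after $p$-completion. Smashing with the finite complex $\mathbb{M}\wedge W$, we get that
\begin{equation}\label{e10}
h^*(\mathcal{Y})\to h^*(\mathcal{Y}\times EG)\ \text{ is bijective for every finite $G$-CW complex $\mathcal{Y}$.}
\end{equation}

\begin{lemma}\label{l2}
Let $Z$ be a nonzero sum of copies of $\rho$. There is $n_0=n_0(p,Z)$ such that \eqref{e5} holds for all $n\geq\dim Z$ and $w\geq1$.
\end{lemma}

\begin{proof}
Put $\nu=\dim_\C Z$. Let $\PP$ be the closed cone of positive semi-definite Hermitian operators on $Z$ of rank less than $p$. The group $G$ acts on it by conjugation, and $G_0$ acts trivially. Let $W=\PP\cup\{\infty\}$ be its one-point compactification, with base point $\infty$. This is a compact semialgebraic $Q$-space, so it is a finite $Q$-CW complex. We use the theory $h^*$ associated with this $W$. Let $a:\X_+\to W$ be the pointed map which sends $\X$ to $0\in\PP$.

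\emph{Step 1: the map $a$ is nonzero in cohomology.} Let $H_Q^*$ denote Borel cohomology with coefficients in $\Z/p$, let $\beta$ be the Bockstein operation and let $P^1$ be the first Steenrod power. We have
$$H_Q^*(\mathrm{point})=\Lambda(\alpha_1,\alpha_2)\otimes(\Z/p)[t_1,t_2],\qquad t_i=\beta\alpha_i,$$
where the classes $\alpha_1,\alpha_2$ of degree one are the homomorphisms $g_{12},g_{23}$. The product $\alpha_1\alpha_2$ becomes zero in the cohomology of $G$, because $g_{12}g'_{23}=(gg')_{13}-g_{13}-g'_{13}$ is a coboundary. Put
$$b=\beta P^1\beta(\alpha_1\alpha_2)=t_1^pt_2-t_1t_2^p.$$
The quotient $\X/Q$ is a product of two lens spaces, on which the monomials $t_1^it_2^j$ with $i,j\leq p^2-1$ are linearly independent. Since $b^{p-1}$ is a nonzero polynomial of degree $p^2-1$,
\begin{equation}\label{e11}b^{p-1}\neq0\quad\text{in }H_Q^*(\X).\end{equation}

Next we show that $b^{p-1}$ vanishes on $\PP\setminus\{0\}$. For $1\leq i\leq p-1$ let $\mathcal{U}_i$ be the set of operators in $\PP$ whose $i$-th largest eigenvalue is strictly greater than the next one. These invariant open sets cover $\PP\setminus\{0\}$. Over $\mathcal{U}_i$, the spectral subspaces of the $i$ largest eigenvalues form a $G$-vector bundle. Let $\Theta$ be the unit circle bundle of its $i$-th exterior power.

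An element $g\in G_0$ acts on the fibers of $\Theta$ as $\omega^{ig_{13}}$. As $0<i<p$, this action of $G_0$ is free. Consequently $H_Q^*(\Theta/G_0)\cong H_G^*(\Theta)$, and $\alpha_1\alpha_2$ vanishes in this ring. Apply the Gysin sequence to the $Q$-equivariant principal circle bundle $\Theta/G_0\to\mathcal{U}_i$. It shows that, on each component, the class $\alpha_1\alpha_2\in H_Q^2(\mathcal{U}_i)$ is a multiple of the Euler class. The Euler class is the reduction of an integral class, so $\beta(\alpha_1\alpha_2)=0$ on $\mathcal{U}_i$. Thus $b$ vanishes on each of the $p-1$ sets $\mathcal{U}_i$, and so $b^{p-1}$ vanishes on their union.

Let $\PP_1\subset\PP$ consist of the operators of trace one. The space $W$ is the mapping cone of $(\PP_1)_+\to S^0=\{0,\infty\}$. By the long exact sequence, some class $\theta\in\widetilde H_Q^*(W)$ restricts to $b^{p-1}$ at the point $0$. By \eqref{e11},
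\begin{equation}\label{e12}a^*\theta\neq0.\end{equation}

\emph{Step 2: the choice of $n_0$.} The sphere $S(\infty\rho)=\bigcup_vS(v\rho)$ is contractible, and $G$ acts freely on $\X\times S(\infty\rho)$. The projections of $\X\times S(\infty\rho)\times EG$ onto $\X\times S(\infty\rho)$ and onto $\X\times EG$ are homotopy equivalences between free $G$-CW complexes, hence $G$-homotopy equivalences. From \eqref{e10} and Milnor's exact sequence we obtain
$$h^0(\X)\cong h^0(\X\times S(\infty\rho))\cong\varprojlim_vh^0(\X\times S(v\rho)).$$
The $\varprojlim^1$ term vanishes because the groups involved are finite. Thus the kernels of the maps
\begin{equation}\label{e13}h^0(\X)\to h^0(\X\times S(v\rho)),\qquad v=1,2,\dots,\end{equation}
form a decreasing sequence of subgroups of a finite group, with zero intersection. Fix $v$ such that \eqref{e13} is injective. It depends only on $p$ and $Z$. Put $n_0=\nu+p+v$.

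\emph{Step 3: a map without zeros.} Suppose, contrary to the statement, that $F:\X\times\St_n(Z)\to S(w\rho)$ is a $G$-map and $w\leq n-n_0$. Let
$$\mathcal{H}=\{H\in\Hom(Z,\C^n):\ \dim\ker H<p\},\qquad g\cdot H=Hg^{-1}.$$
For $H\in\mathcal{H}$ let $0\leq\sigma_1\leq\dots\leq\sigma_\nu$ be the eigenvalues of $H^*H$, so that $\sigma_p>0$. Define
$$\widetilde F(\xi,H)=\Big(\sigma_1F\big(\xi,H(H^*H)^{-1/2}\big),\ (\sigma_pI-H^*H)^+\Big)\in w\rho\times\PP.$$
Here $(\cdot)^+$ is the positive part of a Hermitian operator, and the first component is taken to be $0$ when $\sigma_1=0$. The second component has rank less than $p$, since at most $p-1$ eigenvalues lie below $\sigma_p$. The map $\widetilde F$ is equivariant, and it is continuous because $F$ is bounded. It never takes the value $(0,0)$: the first component is nonzero if $\sigma_1>0$, and the second is nonzero if $\sigma_1=0$.

The complement of $\mathcal{H}$ is the variety of linear maps of rank at most $\nu-p$, of complex codimension $p(n-\nu+p)$. By general position, $\mathcal{H}$ is $(2p(n-\nu+p)-2)$-connected. On the other hand, $\X\times S(w\rho\oplus v\rho)$ is a closed manifold with a free action of $G$, and its dimension is
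$$4p^2-3+2p(w+v)\leq2p(n-\nu+p)-3.$$
So a $G$-map from this manifold into $\mathcal{H}$ can be constructed cell by cell. Inserting it in the second argument of $\widetilde F$, we get a $G$-map
$$\X\times S(w\rho\oplus v\rho)\to(w\rho\times\PP)\setminus\{(0,0)\}.$$
Extend it to $\X\times(w\rho\oplus v\rho)$ so that it is positively homogeneous of degree one in the second variable. By compactness the extension is proper. Hence it defines a pointed $G$-map
$$\Psi:S^{w\rho}\wedge S^{v\rho}\wedge\X_+\to S^{w\rho}\wedge W,\qquad\Psi(0,0,\xi)=(0,0).$$

\emph{Step 4: the contradiction.} Let $\Psi_0(z,\xi)=\Psi(z,0,\xi)$, and let $\jmath:S^1\to\mathbb{M}$ be the inclusion. By \eqref{e9}, the map $\jmath\wedge\Psi_0$ represents, after reordering the factors, an element $y\in h^0(\X)$. The formula
$$(z,\xi,e)\mapsto\Psi(z,te,\xi),\qquad e\in S(v\rho),\quad0\leq t\leq\infty,$$
is an equivariant null-homotopy of the pull-back of $\Psi_0$ to $\X\times S(v\rho)$. So $y$ lies in the kernel of \eqref{e13}, and $y=0$ by the choice of $v$.

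This means that $\mathrm{id}_{S^V}\wedge\jmath\wedge\Psi_0$ is $G$-null-homotopic for some representation $V$, which we may take to be complex. Restrict the null-homotopy to the points fixed by $G_0$. This group acts trivially on $\X$, $\mathbb{M}$ and $W$, and it fixes only $0$ and $\infty$ in $S^{w\rho}$. So $\Psi_0$ restricts to $a$. Writing $V_0$ for the fixed subspace of $V$, we conclude that
$$\mathrm{id}\wedge\jmath\wedge a:\ S^{V_0}\wedge S^1\wedge\X_+\to S^{V_0}\wedge\mathbb{M}\wedge W$$
is $Q$-null-homotopic. Hence it induces zero on $\widetilde H_Q^*$.

Now let $\tau$ be the Thom class of $V_0$, and let $\zeta$ generate $H^1(\mathbb{M};\Z/p)$, so that $\jmath^*\zeta$ generates $H^1(S^1;\Z/p)$. The map above pulls $\tau\times\zeta\times\theta$ back to $\tau\times\jmath^*\zeta\times a^*\theta$. By the Thom isomorphism and \eqref{e12}, this class is nonzero. This contradiction proves the lemma.
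\end{proof}

\section{Conclusions}
The gain of \cite{Mu} stabilizes every controllable pair by one continuous formula, with no additional states. We have shown that, for $M\geq N$, a continuous formula which keeps the closed-loop poles distinct is much more expensive. If $q(N)$ is the least order of such a formula on $\Sigma_{N,N}$, then
$$\lim_{N\to\infty}\frac{q(N)}{N}=\infty,\qquad q(N)\leq N^2-N.$$
By Corollary \ref{c}, the quadratic bound for dynamic pole assignment over arbitrary commutative rings cannot be replaced by a linear one either. The plants responsible for this are elementary: chains of integrators, placed in all possible ways inside a fully actuated complex state space. Each of them is easy to control, and the cost comes entirely from continuity.

Two questions remain open. The number $v$ in Lemma \ref{l2} comes from a finiteness argument, so we obtain no explicit rate for $q(N)/N$, and we do not know whether $q(N)$ is quadratic. Also, our test plants have many inputs, and we have not determined how the least order depends on $M$ when $M$ is much smaller than $N$.

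\end{document}
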